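# Projection pursuit density approximation need not converge uniformly

Claude

*Autonomous unpublished manuscript*

Proposition 14.3 of Huber (1985) asserts that projection pursuit density approximation converges uniformly and in $L_1$ if the target has a normal convolution factor. The assertion of uniform convergence is false: we construct a counterexample in dimension 302, with exactly maximizing directions. Two corrected versions have short proofs. Both assume positive target and starting densities with finite relative entropy. Suitably smoothed iterates converge uniformly and in $L_1$ if the target is uniformly continuous. A variant with clipped factors and a different projection index converges in relative entropy. Whether the unmodified algorithm converges in $L_1$ is left open.

## I. Generalities.

**1. Introduction.** Projection pursuit density estimation goes back to Friedman, Stuetzle and Schroeder (1984). Its population version, projection pursuit density approximation (PPDA), repeatedly finds the worst one-dimensional marginal of the current approximation and corrects it. The principal convergence theorem of Huber's (1985) survey, on which his consistency argument rests, is his Proposition 14.3:

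> Let $f$ be the convolution of a density with $N(0,\sigma^2I)$, $\sigma>0$. Start PPDA from the normal density having the mean and covariance of $f$. Then the iterates tend to $f$ uniformly and in $L_1$.

My aim was a simpler proof of this statement at full strength. There is none, because the statement is false. Section 3 locates the error, Part II proves two substitutes, and Part III gives the counterexample. The example also refutes the uniform half of Huber's conjecture that an integrable characteristic function suffices.

Jones (1987) proved strong convergence for the additive analogue, projection pursuit regression. Zhu (2004) corrected a different point, the supposed equivalence of the forward and backward density algorithms. Touboul (2010) appeals to Huber's Section 14 for the convergence of a related procedure. I know of no earlier correction of Proposition 14.3.

**2. Notation and elementary facts.** We write $\phi_s$ for the $N(0,sI)$ density in any dimension, $\phi=\phi_1$, $\langle x\rangle=1+|x|$, and $g(A)=\int_Ag$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such factors.

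For a unit vector $a$, let $F_a(t)$ be the integral of $F$ over the hyperplane $a^Tx=t$. If $F$ is integrable, then $a\mapsto F_a$ is continuous in $L_1$, because rotations act continuously on $L_1$. If $F$ is also continuously differentiable, integration along $a$ gives
$$\sup_t|F_a(t)|\le\int|\nabla F|.\tag{2.1}$$

Let $f,g$ be positive densities with $E(f,g)=\int f\log(f/g)<\infty$, and put
$$T_ag(x)=g(x)\,f_a(a^Tx)/g_a(a^Tx).$$
This is a density with marginal $f_a$ in direction $a$. PPDA is the recursion $g^{(k)}=T_{a_k}g^{(k-1)}$, where $a_k$ maximizes $E(f_a,g_a^{(k-1)})$.

The function $J(p,q)=p\log(p/q)-p+q$ is convex and homogeneous, so
$$0\le J(f_a,g_a)\le (J(f,g))_a.$$
Dominated convergence, with majorants converging in $L_1$, shows that $E(f_a,g_a)$ is continuous in $a$. Taking logarithms in the definition of $T_a$ gives
$$E(f,T_ag)=E(f,g)-E(f_a,g_a).\tag{2.2}$$
Thus relative entropy stays finite, and a maximizing direction exists at every step.

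We use Pinsker's inequality $\|f-g\|_1^2\le2E(f,g)$, and the lower semicontinuity of relative entropy under weak convergence (Posner, 1975).

**3. Where does the published proof fail?** It argues by induction that the factor $\phi_{\sigma^2}$ survives each step. Writing $g=\bar g*\phi_{\sigma^2}$, it treats the replacement of a marginal of $g$ as the replacement of a marginal of $\bar g$. But the conditional law of $g$, given $x_1$, is a mixture of smoothed conditional laws of $\bar g$. The mixing weights depend on the very marginal being replaced.

EXAMPLE 3.1. Let $g$ be centered normal with the covariance matrix on the left, and replace its first marginal by $N(0,5/4)$:
$$\begin{pmatrix}10&8\\8&10\end{pmatrix}\longmapsto\Sigma=\begin{pmatrix}5/4&1\\1&22/5\end{pmatrix}.$$
Both $g$ and the new marginal have a factor $\phi_1$. The result does not, since $\det(\Sigma-I)=-3/20$.

This only invalidates the induction step. The next result shows that the conclusion fails too.

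THEOREM 3.2. *In $\mathbb R^{302}$ there is a density $f=\bar f*\phi_{1/2}$, with $\bar f$ a density, which has mean $0$, covariance $I$, and the following property. For every PPDA sequence started from $\phi$, either infinitely many iterates are essentially unbounded, or no subsequence converges to $f$ almost everywhere. In particular, the iterates do not converge uniformly to $f$.*

## II. Two convergent modifications.

In this part $f$ and $g^{(0)}$ are positive densities in $\mathbb R^d$ with $E(f,g^{(0)})<\infty$. Huber's hypotheses imply this, and they also make $f$ uniformly continuous.

**4. Smoothing the output.** The Fourier part of Huber's argument is sound. It can be used by supplying the normal factor afterwards.

PROPOSITION 4.1. *Let $f$ be uniformly continuous, let $g^{(k)}$ be generated by PPDA, and put $E_k=\max_aE(f_a,g_a^{(k)})$ and $s_k=E_k^{1/(2d)}+1/k$. Then $g^{(k)}*\phi_{s_k}\to f$ uniformly and in $L_1$.*

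PROOF. By (2.2), $\sum E_k<\infty$, so $s_k\to0$. By Pinsker's inequality for the marginals, the characteristic functions of $f$ and $g^{(k)}$ differ by at most $(2E_k)^{1/2}$. Fourier inversion yields
$$\|(g^{(k)}-f)*\phi_{s_k}\|_\infty\le(2\pi s_k)^{-d/2}(2E_k)^{1/2}\le E_k^{1/4}\to0.$$
Also $f*\phi_{s_k}\to f$ uniformly. Scheffé's lemma gives convergence in $L_1$. ∎

**5. Clipping the factors.** To retain a product of ridge functions, we can change the steps instead. Put
$$\Delta_k=\sup_a\int\frac{(f_a-g_a^{(k)})^2}{f_a+g_a^{(k)}},$$
and choose $a$ attaining at least half this supremum. Let $\lambda_k(x)$ be $\log(f_a/g_a^{(k)})(a^Tx)$, clipped to $[-1,1]$. Let $g^{(k+1)}$ be the density proportional to $g^{(k)}e^{\lambda_k}$.

PROPOSITION 5.1. *For this variant, $E(f,g^{(k)})\to0$, and hence $g^{(k)}\to f$ in $L_1$.*

The proof adapts the subsequence argument of Jones (1987). Restricting the steps is a familiar device in boosting; see Zhang and Yu (2005).

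PROOF. If $\lambda$ is the clipped value of $\log(p/q)$, then
$$p\lambda-q(e^\lambda-1)\asymp(p+q)\lambda^2\asymp(p-q)^2/(p+q).\tag{5.1}$$
Indeed, all three are positive for $p\ne q$, and their ratios have positive finite limits as $p/q\to0,1,\infty$. Since $\log z\le z-1$, step $k$ lowers relative entropy by
$$\int f\lambda_k-\log\int g^{(k)}e^{\lambda_k}\ge c\Delta_k.$$
Hence $\sum\Delta_k<\infty$. As $\|f_a-g_a^{(k)}\|_1^2\le2\Delta_k$, the characteristic functions converge, and $g^{(k)}\to f$ weakly.

Let $j<k$, and apply the Cauchy–Schwarz inequality to the marginals in the direction of $\lambda_j$. Using (5.1), $|\lambda_j|\le1$ and $p+q\le4p+4(p-q)^2/(p+q)$, we get
$$\Big|\int(g^{(k)}-f)\lambda_j\Big|\le C\Delta_k^{1/2}(\Delta_j+\Delta_k)^{1/2}.$$
Sum over $j<k$. The normalizing constants integrate to zero against $g^{(k)}-f$, so
$$E(f,g^{(k)})+E(g^{(k)},g^{(0)})-E(f,g^{(0)})\le C(k\Delta_k)^{1/2}\Big(\sum_j\Delta_j+k\Delta_k\Big)^{1/2}.$$
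Summability gives $k\Delta_k\to0$ along a subsequence. Lower semicontinuity gives $\liminf E(g^{(k)},g^{(0)})\ge E(f,g^{(0)})$. Therefore the decreasing sequence $E(f,g^{(k)})$ has limit $0$. ∎

## III. The counterexample.

**6. The density.** We take a nearly normal bulk and add faint, remote clusters. The bulk dictates the first 303 directions (Section 7). These steps turn certain clusters into thin needles (Section 8). Two neighboring clusters protect each needle against later steps (Section 9).

Let $m=151$ and $d=2m$. Write $x=(x^1,\dots,x^m)$, with blocks $x^i\in\mathbb R^2$. For $h\in\{1,3,4,8,12\}$ put
$$z_h=(4+h,h),\qquad Z_h=(z_h,\dots,z_h),$$
and let $w_1=9$, $w_3=1$, $w_4=w_8=w_{12}=0$. With $R_1=2$ and $R_{n+1}=\exp(R_n^3)$, define
$$\mu(x)=\sum_n\sum_hR_n^{-150}e^{-w_hR_n^2/4}\,\phi(x-R_nZ_h).$$
Call
$$f=\phi+Q(\partial)\phi_s+\eta\mu\tag{6.1}$$
*admissible* if $\frac12<s<1$, $0\le\eta\le1$, $\int f=1$, and the polynomial $Q$ satisfies $|Q(\partial)\phi_{s-1/2}|\le\frac12\phi_{1/2}$. Such an $f$ is the convolution of a density with $\phi_{1/2}$, and
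$$\tfrac12\phi+\eta\mu\le f\le2\phi+\eta\mu.\tag{6.2}$$

We prescribe $r=2m+1$ directions. For $i\le m$, the vectors $a_i$ and $a_{m+i}$ vanish outside block $i$, where they equal $(1,0)$ and $b=(-1,1)/\sqrt2$, respectively. The last direction $a_r$ is proportional to $(1,7,\dots,1,7)$.

Put $g^{(0)}=\phi$ and $g^{(j)}=T_{a_j}g^{(j-1)}$. For $j\le2m$, the density $g^{(j)}$ is a product over the blocks. Its $i$th factor is $\phi$ or one of
$$u_i(x)=f_{a_i}(x_1)\phi(x_2),\qquad v_i(x)=u_i(x)\frac{f_{a_{m+i}}(b^Tx)}{(u_i)_b(b^Tx)}.\tag{6.3}$$

Say that a density $g$ has *tail exponent* $\kappa$ if
$$g(|x|>\rho)\le C(e^{-c\rho^2}+R_n^{-\kappa})\quad\text{for all }n\ge2,\ \rho\ge CR_{n-1}.\tag{6.4}$$
Taking $CR_{n-1}\le\rho\le CR_n$ shows that this bounds all moments of order less than $\kappa$.

LEMMA 6.1. *Let $g$ be $f$ or one of $g^{(0)},\dots,g^{(2m)}$. Uniformly over admissible $f$ and unit vectors $a$,*
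$$g\ge ce^{-|x|^2},\qquad|\partial^\alpha g|\le C\langle x\rangle^{|\alpha|}g\quad(|\alpha|\le3),\qquad ce^{-t^2}\le g_a(t)\le C.$$
*With the same uniformity, $f$, $g$ and $T_ag$ have tail exponents $150$, $30$ and $6$, respectively.*

PROOF. Each of $f,f_a,u_i,(u_i)_b$ is a mixture $F$ of translates of $\phi_{1/2}$, with $\phi/2\le F\le C$. In $\partial^\alpha F(x)$, the translates centered within $2\langle x\rangle$ of $x$ contribute at most $C\langle x\rangle^{|\alpha|}F(x)$. The others contribute at most $Ce^{-|x|^2}\le CF(x)$. These relative derivative bounds pass to products and quotients. The lower bounds follow from (6.3) and integration.

By (6.2),
$$f_a(|t|>\tau)\le C(e^{-\tau^2/4}+R_n^{-150})\qquad(\tau\ge CR_{n-1}).$$
Thus $f$ and $u_i$ have exponent 150. Suppose that $g\ge ce^{-|x|^2}$ has exponent $\kappa\le150$. Then
$$T_ag(|x|>\rho)\le f_a(|t|>\tau)+Ce^{\tau^2}g(|x|>\rho).$$
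Take $\tau^2=\frac45\min(c\rho^2,\kappa\log R_n)$, with $c$ from (6.4). Since $\log R_n=R_{n-1}^3$, the condition on $\tau$ holds for large $n$ and $\rho\ge C'R_{n-1}$. Small $n$ are absorbed in the constants. So $T_ag$ has exponent $\kappa/5$.

Applied in a block, this gives exponent 30 for $v_i$, and hence for the products. A second application gives 6. Finally, (2.1) bounds $g_a$ from above. ∎

**7. Steering the first directions.**

LEMMA 7.1. *There is an admissible $f$ with $\eta>0$, mean $0$ and covariance $I$, such that for each $j\le r$ the only maximizers of $\Phi_j(a)=E(f_a,g_a^{(j-1)})$ are $\pm a_j$.*

PROOF. Let $\ell\ge4$ be even. For $\zeta\perp a_j$, let $a_j(\zeta)$ be the unit vector along $a_j+\zeta/\sqrt\ell$. Put $\beta=2^{-r-1}$. Our parameter is $\xi=(\xi_1,\dots,\xi_r)$, with $\xi_j\perp a_j$ and $|\xi_j|\le\beta$. Write $\theta_j=a_j(\xi_j)$. The $g^{(j)}$ are always formed with the prescribed directions $a_j$.

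Consider $r$ even functions on the sphere, depending continuously on $\xi$ in the $C^2$ norm. Call this family *good* if, for each $\xi$, the $j$th function has its maximum only at a pair $\pm a_j(\zeta_j(\xi))$, its Hessian there is negative definite, and $|\zeta_j(\xi)-\xi_j|<\beta$.

By compactness, goodness survives perturbations that are uniformly small in $C^2$. For a good family, $\zeta(\xi)$ is continuous. Brouwer's theorem, applied to $\xi\mapsto\xi-\zeta(\xi)$, then gives a $\xi$ with $\zeta(\xi)=0$. It therefore suffices to make $(\Phi_j)$ good. We do so by four successive limits, all uniform in $\xi$.

(1) *Polynomials.* Put
$$P_0(a)=\sum_i2^{-i}(\theta_i^Ta)^\ell,\qquad P_j(a)=P_{j-1}(a)-P_{j-1}(a_j)(a_j^Ta)^\ell.$$
No two $a_i$ are parallel. Hence, as $\ell\to\infty$, $P_{j-1}(a_i(\zeta))$ converges in $C^2$ on bounded sets to
$$2^{-i}e^{-|\zeta-\xi_i|^2/2}\quad(i\ge j),\qquad 2^{-i}\big(e^{-|\zeta-\xi_i|^2/2}-e^{-(|\zeta|^2+|\xi_i|^2)/2}\big)\quad(i<j).$$
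The second expression has modulus at most $\beta$. Outside the caps $\{\pm a_i(\zeta):|\zeta|\le V\}$, the supremum of $|P_{j-1}|$ has upper limit at most $2e^{-(V-1)^2/2}$, which is below $\beta$ for large $V$. The peak of height $2^{-j}$ thus dominates. Fix $\ell$ so large that $(P_{j-1}^2)$ is good.

(2) *The linearized algorithm.* Put $\chi_s=\sum_i2^{-i}(\theta_i^T\nabla)^\ell\phi_s$, and
$$\Pi_aF(t)=\frac{(F\phi)_a(t)}{\phi(t)}=\int F\big(ta+x-(a^Tx)a\big)\phi(x)\,dx.\tag{7.1}$$
Define
$$\psi_0=\chi_s/\phi,\qquad\psi_j=\psi_{j-1}-(\Pi_{a_j}\psi_{j-1})(a_j^Tx),\qquad\Psi_j(a)=\int(\Pi_a\psi_{j-1})^2\phi.$$
The Hermite polynomial $H_\ell=\phi^{(\ell)}/\phi$ satisfies $\Pi_a[H_\ell(\theta^Tx)]=(\theta^Ta)^\ell H_\ell$ for unit $\theta$. So $\Psi_j=\ell!\,P_{j-1}^2$ when $s=1$.

As $s\uparrow1$, the $\psi_j$ and their derivatives converge locally uniformly, with fixed polynomial majorants. By (7.1), the $\Psi_j$ converge in $C^2$. Fix $s\in(\frac12,1)$ for which they are good. All derivatives of the $\psi_j$ are now bounded.

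(3) *The bulk.* Take $f=\phi+\varepsilon\chi_s$. Induction gives
$$g^{(j)}/\phi=1+\varepsilon(\psi_0-\psi_j)+O(\varepsilon^2),$$
uniformly in $x$, together with two derivatives. For $p=f_a/\phi$ and $q=g_a^{(j-1)}/\phi$, it follows that
$$q=1+O(\varepsilon),\qquad p-q=\varepsilon\Pi_a\psi_{j-1}+O(\varepsilon^2).$$
By (7.1), these expansions may be differentiated twice in $a$, at the cost of a factor $\langle t\rangle^2$ in the remainders. The ratio $J(p,q)/(p-q)^2$ extends smoothly near $(1,1)$, where its value is $\frac12$. Therefore $2\varepsilon^{-2}\Phi_j\to\Psi_j$ in $C^2$. Fix $\varepsilon>0$ so small that $(\Phi_j)$ is good and $|\varepsilon\chi_{s-1/2}|\le\frac14\phi_{1/2}$.

(4) *The clusters.* Choose a polynomial $Q_0$ of degree at most 2 such that $Q_0(\partial)\phi_s$ and $\mu$ have the same moments up to order 2. The equations for its coefficients are triangular. For small $\eta\ge0$,
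$$f=\phi+\varepsilon\chi_s+\eta\big(\mu-Q_0(\partial)\phi_s\big)$$
is admissible, with mean $0$ and covariance $I$. It remains to show that $\Phi_j$ depends continuously on $(\xi,\eta)$ in $C^2$, including at $\eta=0$.

Let $g=g^{(j-1)}$. By (6.3), $g$ and its derivatives are jointly continuous in $(x,\xi,\eta)$. Locally write $a=O_aa_0$, with rotations $O_a$ smooth in $a$, so that $g_a=(g\circ O_a)_{a_0}$. Let $\partial_a$ denote differentiation in local coordinates for $a$.

By Lemma 6.1, for $k\le2$, the function $\partial_a^k(g\circ O_a)$ is bounded by $C\langle x\rangle^{2k}g\circ O_a$. Its $x$-gradient is bounded by $C\langle x\rangle^5g\circ O_a$. Moments of order $11/2$ are uniformly bounded, so both depend continuously on $(a,\xi,\eta)$ in $L_1$. By (2.1), $\partial_a^kg_a(t)$ exists and is jointly continuous in all variables. Using Cauchy–Schwarz for the first derivative, we also have
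$$|\partial_a^2g_a|+|\partial_ag_a|^2/g_a\le C(\langle x\rangle^4g)_a.$$
The same holds for $f$, and $|\log(f_a/g_a)|\le C\langle t\rangle^2$. Consequently $f_a\log(f_a/g_a)$ and its first two $a$-derivatives are jointly continuous and bounded in modulus by
$$C(\langle x\rangle^6f)_a+C(\langle x\rangle^4T_ag)_a.$$
By the tail exponents, the integral of this bound over $|t|>\tau$ tends uniformly to $0$ as $\tau\to\infty$. This proves continuity, and any sufficiently small $\eta>0$ will do. ∎

Fix this $f$ from now on. Every run of PPDA begins with $g^{(1)},\dots,g^{(r)}$.

**8. How the needles arise.** Write $R=R_n$ and let $n\to\infty$. For $j=1,2,3$ put $Y_j=RZ_{4j}$ and
$$k_j(t)=2jt-\min(2t,6t),\qquad N_j(y)=\sum_{i=1}^mk_j(y_2^i-y_1^i).$$
Thus $k_1(t)=\max(0,-4t)$, $k_2(t)=2|t|$ and $k_3(t)=\max(0,4t)$. With $L=\log R$, let
$$S_j=\{Y_j+y:\ |y|\le L^2,\ N_j(y)\le L^3/R\}.$$
The needle is $S_2$. It is thin in one direction in each block, so
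$$\operatorname{vol}(S_2)\le CL^{5m}R^{-151}.\tag{8.1}$$
Call a quantity *negligible* if it is $O(R^{-M})$ for every $M$.

LEMMA 8.1. (a) *There is a $\delta>0$ such that, for large $n$ and $|y|\le\delta R$,*
$$g^{(r)}(Y_j+y)\ge cR^{-150}\exp\big(-|y|^2-RN_j(y)/4\big).$$
(b) *For each $\gamma>0$, the mass of $g^{(r)}$ outside $\{|x|\le\gamma R\}\cup S_1\cup S_2\cup S_3$ is negligible.*

PROOF. We first work in one block. For $x\in\mathbb R^2$ put $t=x_2-x_1+4$ and
$$\begin{aligned}
A(x_1)&=\min\{2x_1^2,\ \min_h[2(x_1-4-h)^2+w_h]\},\\
B(t)&=\min\{(t-4)^2,\ t^2\},\\
D(t)&=\min\{(t-4)^2,\ \min_h[(t+h)^2+w_h]\}.
\end{aligned}$$
Earlier clusters have centers $o(R)$, and later ones have total weight $O(e^{-R^3})$. By (6.2), the functions $A,B,D$ are therefore the locally uniform limits of $-4R^{-2}\log$ of $f_{a_i}(Rx_1)$, $f_{a_{m+i}}(Rb^Tx)$ and $(u_i)_b(Rb^Tx)$, respectively. Hence, locally uniformly,
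$$-4R^{-2}\log v_i(Rx)\to G(x)=A(x_1)+2x_2^2+B(t)-D(t).\tag{8.2}$$

We need two properties of $G$. First, $D(t)$ is the minimum of $A(x_1)+2x_2^2$ on the line with the given $t$. Thus $G\ge B\ge0$, and the zeros of $G$ are the minimizing points on the lines $t=4$ and $t=0$. These are $0$, $(9/2,1/2)$ and $(11/2,3/2)$. In particular, in $\mathbb R^d$,
$$\sum_iG(x^i)>0\quad\text{if }a_r^Tx=0,\ x\ne0.\tag{8.3}$$

Second, $G(z_{4j})=32j^2-10$, and for $x\ne z_{4j}$,
$$\begin{aligned}
&G(x)-G(z_{4j})-2j\,(1,7)\cdot(x-z_{4j})\\
&\qquad=A(x_1)+2(x_2-4j)^2+[B(t)-D(t)+10+2jt]>0.
\end{aligned}\tag{8.4}$$
To check the sign, use $h=1,3$ to get $D(t)\le t^2+10+\min(2t,6t)$. For $t\le2$, the bracket is thus at least $k_j(t)\ge0$. For $t\ge2$ it is positive, since $B\ge D$. If the other two terms vanish, then $x_2=4j$ and $x_1\in\{0,8,12,16\}$. Unless $x=z_{4j}$, either $t\ge4$, or $t<0$ and $j\le2$. In both cases the bracket is positive.

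Near $Rz_{4j}$ we need more precision. There $f_{a_i}$ is dominated by the term $h=4j$, and $f_{a_{m+i}}$ by $h=4,8,12$. The density $(u_i)_b$ is dominated by $h=1,3$, which tie at $D(0)=10$. All other terms are exponentially smaller. For a small $\delta>0$ and $|y|\le\delta R$, substitution in (6.3) gives
$$v_i(Rz_{4j}+y)\asymp K_j\,e^{-jR(y_1+7y_2)/2}\,e^{-|y|^2/2-Rk_j(y_2-y_1)/4},$$
where $K_j=R^{-150}e^{-R^2G(z_{4j})/4}$.

Return to $\mathbb R^d$. Let $g=g^{(2m)}=\prod_iv_i(x^i)$, and put
$$W_j(y)=g(Y_j+y)\,K_j^{-m}\exp\Big(\frac{jR}2\sum_i(y_1^i+7y_2^i)\Big).$$
The added factor depends only on $\tau=a_r^Ty$. Therefore
$$g^{(r)}(Y_j+y)=f_{a_r}(a_r^TY_j+\tau)\,\frac{W_j(y)}{(W_j)_{a_r}(\tau)},\tag{8.5}$$
while
$$W_j(y)\asymp e^{-|y|^2/2-RN_j(y)/4}\qquad(|y|\le\delta R).\tag{8.6}$$

We claim that for $|\tau|\le\delta R$, the region $|y|>\delta R$ contributes $O(e^{-cR^2})$ to $(W_j)_{a_r}(\tau)$. Apply (2.1) to $g$ times a smooth cutoff. This bounds the integral of $g$ over the part of any hyperplane with $|x|>\rho+1$ by
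$$C\int_{|x|>\rho}\langle x\rangle g\le C\,g(|x|>\rho)^{1/2}.$$
On our hyperplanes, $W_j(y)\le e^{CR^2}g(Y_j+y)$. So (6.4), with index $n+1$, disposes of $|y|>\Lambda R$ for a large fixed $\Lambda$. The region $\delta R\le|y|\le\Lambda R$ is covered by (8.2), (8.4) and compactness. This proves the claim.

By the claim and (8.6), $(W_j)_{a_r}(\tau)\le C$. Since $f_{a_r}(a_r^TY_j+\tau)\ge cR^{-150}e^{-\tau^2/2}$, part (a) follows from (8.5).

For (b), recall that $g^{(r)}$ has marginal $f_{a_r}$. This marginal has negligible mass outside the four windows of half-width $L$ about $0$ and the $a_r^TY_j$, because $R_{n-1}=L^{1/3}$.

In the window about $0$, we have $g^{(r)}\le Ce^{L^2}g$. By (8.2), (8.3) and (6.4), the part with $|x|>\gamma R$ has mass $O(e^{-cR^2})$.

In the window about $a_r^TY_j$, the hyperplane $a_r^Ty=\tau$ contains a multiple of $\mathbf 1=(1,\dots,1)$ of length $5|\tau|/4$. At that point $N_j$ vanishes. Integrating (8.6) over a ball of radius $1/R$ about it, within the hyperplane, gives
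$$(W_j)_{a_r}(\tau)\ge cR^{-d}e^{-CL^2}.$$
By (8.6) and the claim, the points with $Y_j+y\notin S_j$ contribute at most $Ce^{-L^3/4}$. The ratio is negligible, and (8.5) proves (b). ∎

**9. Why the needles survive.** For finite measures, write $\alpha\prec\alpha'$ if there are $C,\theta>0$ with $\alpha(A)\le C\alpha'(A)^\theta$ for all Borel sets $A$. This form of absolute continuity is familiar from $A_\infty$ weights and Rényi divergences. It is transitive, passes to marginals, and transfers negligibility from $\alpha'$ to $\alpha$.

Put $\nu=\min(f,g^{(r)})$.

LEMMA 9.1. *For every direction $a$, we have $f_a\prec\nu_a$.*

PROOF. Constants may now depend on $a$. We show that, uniformly over the terms $p\,\phi(x-z)$ of $\phi+\mu$,
$$\nu_a(a^Tz+\tau)\ge cp^Ce^{-C\tau^2}\quad\text{for all }\tau.\tag{9.1}$$
Lemma 6.1 gives $\nu\ge ce^{-2|x|^2}$, and hence $\nu_a(t)\ge ce^{-2t^2}$. This proves (9.1) for any finite number of terms. It also covers all terms with $h=1,3$, since then $p\le e^{-R^2/4}$, and all terms $z=Y_j$ when $|\tau|\ge\delta'R$, for any fixed $\delta'>0$.

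Let $z=Y_j$ and $|\tau|<\delta'R$. We find a point $Y_{j'}+y$ on the hyperplane $a^Tx=a^TY_j+\tau$ with $|y|\le C|\tau|$ and $N_{j'}(y)=0$.

- If some block of $a$ is not orthogonal to $(1,1)$, take $j'=j$. Let $y$ be a multiple of $(1,1)$ in that block and zero elsewhere.
- Otherwise $a^TY_1=a^TY_2=a^TY_3$. Let $y$ be a multiple of $(-1,1)$ in one block where $a\ne0$, and zero elsewhere. According to the sign, either $N_1(y)=0$ or $N_3(y)=0$.

Choose $\delta'$ small enough for Lemma 8.1(a) to apply. Its lower bound holds also for $f$, by (6.2). Integration over a ball of radius $1/R$ in the hyperplane gives $\nu_a(a^TY_j+\tau)\ge cR^{-150-d}e^{-C\tau^2}$, which is (9.1).

For small $\theta>0$, it follows that
$$\int f_a\nu_a^{-\theta}\le C\Big(\sum p^{1-C\theta}\Big)\int\phi(\tau)e^{C\theta\tau^2}d\tau<\infty.$$
Since $f_a$ is bounded, Hölder's inequality gives $f_a(A)\le C\nu_a(A)^{\theta/(1+\theta)}$. ∎

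LEMMA 9.2. *If $g$ is a positive density and $\nu\prec g$, then $\nu\prec T_ag\prec g$ for every $a$.*

PROOF. Let $U=T_ag/g$, a function of $a^Tx$. We have $g(U>M)\le1/M$ and $f_a\prec\nu_a\prec g_a$. Hence $T_ag(U>M)=f(U>M)\le CM^{-\theta}$, and
$$T_ag(A)\le Mg(A)+CM^{-\theta}.$$
Also $\nu(U<1/M)\le f(U<1/M)=T_ag(U<1/M)\le1/M$, so
$$\nu(A)\le1/M+C\big(M\,T_ag(A)\big)^{\theta'}.$$
Take $M=g(A)^{-1/2}$ in the first inequality and $M=(T_ag(A))^{-1/2}$ in the second. ∎

PROOF OF THEOREM 3.2. By induction from $\nu\le g^{(r)}$, we have $g^{(k)}\prec g^{(r)}$ for every $k>r$, whatever the later directions are. Thus Lemma 8.1(b) holds for each fixed $g^{(k)}$.

Suppose that $k>r$, and that $a_k$ is orthogonal to neither $Z_8$ nor $\mathbf 1$. Consider the slab
$$|a_k^T(x-Y_2)|\le1.$$
Its mass under $g^{(k)}$ equals its mass under $f$, which is at least $cR^{-150}$. We have $Y_2=RZ_8$ and $Y_2-Y_1=Y_3-Y_2=4R\mathbf 1$. For small $\gamma$ and large $n$, the slab therefore misses $S_1$, $S_3$ and $\{|x|\le\gamma R\}$. Hence $g^{(k)}(S_2)\ge cR^{-150}$, and by (8.1),
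$$\operatorname{ess\,sup}g^{(k)}\ge cR/(\log R)^{5m}.$$
Letting $n\to\infty$ shows that $g^{(k)}$ is essentially unbounded. If there are infinitely many such $k$, the first alternative holds.

Otherwise there is a finite list of nonzero vectors such that every $a_k$, $k\ge1$, is orthogonal to one of them. Add to the list a nonzero vector orthogonal to all the $Z_h$. We now annihilate ridge functions, as in Diaconis and Shahshahani (1984). Let $\Gamma$ be the product, over the vectors $e$ in the list, of the operators $F\mapsto F(\cdot+e)-F$. Then $\Gamma$ annihilates every $\log(g^{(k)}/\phi)$, and also $\log(1+\eta\mu/\phi)$.

If a subsequence converged to $f$ almost everywhere, $\Gamma$ would therefore annihilate the continuous function
$$\log\frac f{\phi+\eta\mu}=\log\Big(1+\frac{Q(\partial)\phi_s}{\phi+\eta\mu}\Big).$$
Since $s<1$, this function tends to $0$ at infinity, and so do all its differences. A periodic function tending to $0$ at infinity vanishes. Removing the factors of $\Gamma$ one at a time gives $f=\phi+\eta\mu$. This contradicts $\int f=1$ and $\eta>0$, so the second alternative holds.

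Since $f$ is bounded, either alternative excludes uniform convergence. ∎

**10. What remains open?** Theorem 3.2 does not decide whether unmodified PPDA converges in $L_1$ under Huber's hypotheses. Nor does it decide uniform convergence in low dimensions; the number 302 comes from the crude moment bounds of Lemma 6.1.

The example uses infinitely many clusters, whereas Huber's Section 16 applies the proposition to a finite normal mixture. His consistency claim thus loses its proof but is not refuted. Propositions 4.1 and 5.1 both apply to such mixtures.
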